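\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\mathbf V}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\e}{\mathrm e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\est}{\widehat\rho_T}
\newcommand{\HE}{\widehat\rho^{\rm HE}_{K,T}}
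\newcommand{\GK}{\widehat\rho^{\rm GK}_{K,T}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The variance of fluctuation formulas without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pavliotis, Spacek, Stoltz and Vaes computed the asymptotic variance of the half-Einstein estimator of a transport coefficient for diffusions with an exponentially decaying semigroup, under moment conditions on the gradients of solutions to Poisson equations. We prove their formula for stationary ergodic Markov processes, with no decay assumption and no gradient condition. It suffices that the two observables and the solutions to a forward and an adjoint Poisson equation lie in Lebesgue spaces whose exponents satisfy $1/p_1+1/p_2+1/p_3+1/p_4\leq1$. This range is optimal: outside it, the variance can diverge for a reversible elliptic diffusion. The proof gives variance bounds with numerical constants at every integration time. Under an integrable decay condition, we also extend the formula to weights for which its value is infinite, which answers a question left open by these authors.
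\end{abstract}

\section{Introduction}
This paper concerns the statistical error of estimators of transport coefficients built from time correlations. We ask how much must be known about the dynamics for this error to be bounded and computed.

\paragraph{Mathematical framework and objective.}
Let $(X_t)_{t\geq0}$ be a jointly measurable, time-homogeneous, stationary Markov process with invariant probability measure $\mu$. We assume that its semigroup $P_t=\e^{t\cL}$ is strongly continuous on $L^2(\mu)$. We write $\ip{u,v}=\int uv\,d\mu$, and denote by $L^p_0(\mu)$ the space of centered functions in $L^p(\mu)$. For centered observables $f,g$, the transport coefficient is
\begin{equation}\tag{TC}
  \rho=\ip{f,G},\qquad -\cL G=g .
\end{equation}
From $K$ independent copies of the process and a weight $w$, one forms the \emph{half-Einstein estimator}
\begin{equation}\tag{HE}\label{eq:HE}
  \HE=\frac1{TK}\sum_{k=1}^K\int_0^T\!\!\int_0^t w\Bigl(\frac{t-s}{T}\Bigr)f(X^k_s)\,g(X^k_t)\,ds\,dt .
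\end{equation}
The main theoretical result of Pavliotis, Spacek, Stoltz and Vaes \cite[Proposition~2.6]{PSSV} states that its variance is bounded for $T\geq1$ and satisfies
\begin{equation}\tag{AV}\label{eq:AV}
  \lim_{T\to\infty}\Var\bigl(\HE\bigr)=\frac{4\zeta_w}{K}D_fD_g,
  \qquad \zeta_w=\int_0^1(1-v)w(v)^2\,dv ,
\end{equation}
where $D_f=\ip{f,-\cL^{-1}f}$ and $D_g=\ip{g,-\cL^{-1}g}$. It is proved for diffusions $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ with exponential decay,
\begin{equation}\tag{ED}\label{eq:ED}
  \norm{P_t}_{\mathcal B(L^2_0(\mu))}\leq L\e^{-\lambda t},\qquad\lambda>0 .
\end{equation}
The other hypotheses are that $w\in C^2[0,1]$ with $w(0)=1$, that $f$, $g$, $F=-\cL^{-1}f$ and $G$ lie in $L^4(\mu)$, and that $\sigma^{\mathsf T}\nabla F$ and $\sigma^{\mathsf T}\nabla G$ lie in $L^8(\mu)$.

In \cite[Appendix~A]{PSSV}, the formula is extended to weights that are continuous at $0$ and have $\zeta_w<\infty$. The question whether the variance diverges whenever $\zeta_w=\infty$ is raised there, and is treated only for weights with $0\leq w(v)\leq C/(1-v)$. Our objective is to remove \eqref{eq:ED} and the gradient conditions, to find the optimal integrability hypothesis, and to answer this question.

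\paragraph{Related results.}
Quadratic functionals such as \eqref{eq:HE} have been studied in several fields.
\begin{itemize}[leftmargin=*]
\item In molecular dynamics, they are used to compute transport coefficients; see the review \cite{review}. Formula \eqref{eq:AV} quantifies the gain brought by the control variates of \cite{PSSV}.

\item In statistics, \eqref{eq:HE} with $f=g$ is a lag-window estimator whose bandwidth is proportional to the sample size. Variance formulas go back to Parzen \cite{Parzen} and, in this regime, to Neave \cite{Neave}. The classical approach assumes that covariances and fourth cumulants are summable; see also \cite{Andrews}, and \cite{Yaskov} for variance bounds on general quadratic forms under weak dependence. Limit laws are known for time series \cite{KV05} and Markov chains \cite{AC}. For reversible chains, Atchad\'e \cite{Atchade} obtained them without any mixing rate.

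\item In homogenization, \eqref{eq:HE} with $w=1$ is the second level of a rough path. Deuschel, Orenshtein and Perkowski \cite{DOP} proved its convergence in law under conditions of Kipnis--Varadhan type. Korepanov, Kosloff and Melbourne \cite{KKM} proved optimal moment bounds for H\"older observables of nonuniformly expanding maps, using the structure of Young towers.
\end{itemize}
Convergence in law does not give \eqref{eq:AV}. Indeed, Proposition~\ref{prop:student} shows that \eqref{eq:AV} can fail under the Kipnis--Varadhan condition.

\paragraph{Using the forward and adjoint Poisson equations.}
The proof in \cite{PSSV} approximates \eqref{eq:HE} by a double martingale, which is where the gradients enter. We work directly with the second moment, which is an integral over four times. The earliest time always carries $f$, and the latest always carries $g$. We integrate by parts in the latest time using $-\cL G=g$, and in the earliest time using
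\[
  -\cL^*F^*=f,
\]
an equation that serves in \cite{PSSV} to construct a control variate. Each integration removes one power of~$T$. The remaining terms are averages of products in which each of $F^*,f,g,G$ appears exactly once. H\"older's inequality bounds these terms, and the mean ergodic theorem gives their limits.

\paragraph{Our contributions.}
\begin{itemize}[leftmargin=*]
\item We prove \eqref{eq:AV}, with $D_f=\ip{f,F^*}$, for every ergodic process and every absolutely continuous weight, provided that
\begin{equation}\label{eq:holder}
  (F^*,f,g,G)\in L^{p_1}\times L^{p_2}\times L^{p_3}\times L^{p_4},
  \qquad \frac1{p_1}+\frac1{p_2}+\frac1{p_3}+\frac1{p_4}\leq1 .
\end{equation}
We also bound the variance for all $T>0$, with numerical constants (Theorem~\ref{thm:main}).

\item We show that the result fails for every quadruple of exponents outside this range (Theorem~\ref{thm:sharp}), and that the limit formula can fail if the weight has a jump (Proposition~\ref{prop:jump}).

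\item Under a condition weaker than \eqref{eq:ED}, we prove \eqref{eq:AV} for general weights that are continuous at $0$, including the case $\zeta_w=\infty$, $D_fD_g>0$ (Theorem~\ref{thm:weights}). Under \eqref{eq:ED}, continuity at $0$ is unnecessary, and the error in \eqref{eq:AV} has the optimal order $1/T$ for weights of bounded variation (Theorem~\ref{thm:rate}).
\end{itemize}

\paragraph{Plan of the paper.}
Section~\ref{sec:fluct} contains the main theorem and its analogue for the Green--Kubo estimator. General weights are treated in Section~\ref{sec:weights}, and control variates in Section~\ref{sec:cv}. Section~\ref{sec:app} gives applications to slowly mixing dynamics, together with the counterexamples.

\section{Fluctuation formulas}\label{sec:fluct}
We begin with the Green--Kubo estimator, for which the method is simplest, and then turn to the half-Einstein estimator. Table~\ref{tab} compares the results on the latter.

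\begin{table}[ht]
\centering\footnotesize
\caption{Hypotheses under which \eqref{eq:AV} holds. Admissible means $\int_0^1(1-v)\abs{w(v)}\,dv<\infty$.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Dynamics}&\textbf{Observables}&\textbf{Weight}\\\midrule
\cite{PSSV}&diffusion with \eqref{eq:ED}&$L^4$, gradient conditions&continuous at $0$, $\zeta_w<\infty$\\
Theorem~\ref{thm:main}&ergodic Markov&\eqref{eq:holder}&absolutely continuous\\
Theorem~\ref{thm:weights}&ergodic Markov&integrable decay&admissible, continuous at $0$\\
Theorem~\ref{thm:rate}&Markov with \eqref{eq:ED}&$L^p\times L^q$, $\frac1p+\frac1q=\frac12$, $p,q<\infty$&admissible\\
\bottomrule
\end{tabular}
\end{table}

We write $\norm{\cdot}_p$ for the norm of $L^p(\mu)$ and set $\Pi u=u-\int u\,d\mu$. The semigroup $P_t$ and its adjoint $P_t^*$ are contractions on every $L^p(\mu)$, and they are strongly continuous for $p<\infty$. Variances scale as $1/K$, so all proofs are written for $K=1$.

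\begin{assumption}[Ergodicity]\label{as:erg}
If $u\in L^2(\mu)$ and $P_tu=u$ for all $t\geq 0$, then $u$ is constant.
\end{assumption}

\begin{assumption}[Solvability of the Poisson equations]\label{as:poisson}
The functions $F^*,f,g,G$ are centered and satisfy \eqref{eq:holder} for some $p_1,\dots,p_4\in[1,\infty]$. Moreover, $-\cL^*F^*=f$ and $-\cL G=g$ in $L^1(\mu)$, that is,
\begin{equation}\label{eq:poisson}
  F^*-P_t^*F^*=\int_0^tP_s^*f\,ds,\qquad G-P_tG=\int_0^tP_sg\,ds\qquad(t\geq0).
\end{equation}
We set $\rho=\ip{f,G}$, $D_f=\ip{f,F^*}$ and $D_g=\ip{g,G}$.
\end{assumption}

The hypotheses of \cite{PSSV} imply both assumptions, by the interpolation argument recalled in \cite[Appendix~A]{PSSV}. Indeed, $P_t\Pi$ has norm at most $2$ on $L^1(\mu)$ and $L^\infty(\mu)$. Hence \eqref{eq:ED} and the Riesz--Thorin theorem give, for $1<r<\infty$,
\begin{equation}\label{eq:interp}
  \norm{P_t\Pi}_{\mathcal B(L^r(\mu))},\ \norm{P_t^*\Pi}_{\mathcal B(L^r(\mu))}\leq 2^{1-\vartheta}\bigl(L\e^{-\lambda t}\bigr)^{\vartheta},
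  \qquad\vartheta=2\min\Bigl(\frac1r,1-\frac1r\Bigr).
\end{equation}
Under \eqref{eq:ED}, Assumption~\ref{as:poisson} therefore holds for all $f,g\in L^4_0(\mu)$, with every exponent equal to $4$, and $\ip{f,F^*}=\ip{f,-\cL^{-1}f}$.

The following lemma is the only consequence of ergodicity used in this section.

\begin{lemma}[Averaging in one time variable]\label{lem:avg}
Suppose that Assumption~\ref{as:erg} holds. Let $\varphi\in L^1(0,1)$, and let $u_j\in L^{r_j}(\mu)$ for $0\leq j\leq n$, with $\sum_j1/r_j\leq1$. Let $t_1,\dots,t_n\geq0$ depend arbitrarily on $T$. Then
\[
  \lim_{T\to\infty}\int_0^1\varphi(x)\,\E\Bigl[\Pi u_0(X_{Tx})\prod_{j=1}^nu_j(X_{t_j})\Bigr]dx=0 .
\]
\end{lemma}

\begin{proof}
By stationarity and H\"older's inequality, the integral is bounded by $2\norm{\varphi}_{L^1}\prod_j\norm{u_j}_{r_j}$ for all $T$. A function $u_j$ with $r_j=\infty$ is bounded, and the others can be truncated. By multilinearity and density, we may thus assume that all $u_j$ are bounded and that $\varphi=\mathbf 1_{[0,a]}$. It then suffices to observe that
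\[
  \E\biggl[\Bigl(\frac1T\int_0^{aT}\Pi u_0(X_t)\,dt\Bigr)^2\biggr]
  =\frac2{T^2}\int_0^{aT}\ip[\Big]{\Pi u_0,\int_0^tP_s\Pi u_0\,ds}\,dt\longrightarrow0,
\]
since $t^{-1}\int_0^tP_s\Pi u_0\,ds\to0$ in $L^2(\mu)$ by the mean ergodic theorem.
\end{proof}

Under Assumption~\ref{as:poisson}, the product $f(X_s)g(X_t)$ need not be square integrable. The next lemma lets us reduce to the case where it is.

\begin{lemma}[Regularization]\label{lem:reg}
Let $g\in L^{p_3}_0(\mu)$ and $G\in L^{p_4}_0(\mu)$ satisfy the second equation in \eqref{eq:poisson}, with $1/p_3+1/p_4\leq1$. There are centered pairs $(g_\varepsilon,G_\varepsilon)$ satisfying the same equation, with $g_\varepsilon\in L^{p_3}(\mu)\cap L^{p_4}(\mu)$, such that
\[
  \norm{g_\varepsilon}_{p_3}\leq\norm g_{p_3},\qquad\norm{G_\varepsilon}_{p_4}\leq\norm G_{p_4},\qquad
  \norm{g_\varepsilon-g}_{p_3}\to0,\qquad\ip{g_\varepsilon,G_\varepsilon}\to\ip{g,G}
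\]
as $\varepsilon\to0$. The same holds for $(f,F^*)$, with exponents $(p_2,p_1)$.
\end{lemma}

\begin{proof}
If $p_3\geq p_4$, take $(g_\varepsilon,G_\varepsilon)=(g,G)$. Otherwise $p_3<\infty$, and we take $(J_\varepsilon g,J_\varepsilon G)$ with $J_\varepsilon=\varepsilon^{-1}\int_0^\varepsilon P_s\,ds$. This operator is a contraction on every $L^p(\mu)$ and commutes with $P_t$. By \eqref{eq:poisson}, we have $g_\varepsilon=(G-P_\varepsilon G)/\varepsilon\in L^{p_4}(\mu)$. Both $J_\varepsilon g$ and $J_\varepsilon^*J_\varepsilon g$ tend to $g$ in $L^{p_3}(\mu)$, and $\ip{g_\varepsilon,G_\varepsilon}=\ip{J_\varepsilon^*J_\varepsilon g,G}$. For $(f,F^*)$, exchange $P_t$ and $P_t^*$.
\end{proof}

\subsection{Green--Kubo estimator}
The Green--Kubo estimator is
\begin{equation}\tag{GK}
  \GK=\frac1K\sum_{k=1}^K\int_0^Tf(X_0^k)\,g(X_t^k)\,dt .
\end{equation}
The next statement removes \eqref{eq:ED} and the gradient condition from \cite[Proposition~2.3]{PSSV}.

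\begin{proposition}[Variance of the Green--Kubo estimator]
Suppose that Assumption~\ref{as:erg} holds. Let $f\in L^p_0(\mu)$, and let $g\in L^{p_3}_0(\mu)$ and $G\in L^{p_4}_0(\mu)$ satisfy the second equation in \eqref{eq:poisson}, where $2/p+1/p_3+1/p_4\leq1$. Then
\[
  \sup_{T>0}\frac{\Var(\GK)}{T}\leq\frac4K\norm f_p^2\norm g_{p_3}\norm G_{p_4},
  \qquad\lim_{T\to\infty}\frac{\Var(\GK)}{T}=\frac2K\norm f_2^2\,D_g .
\]
\end{proposition}

\begin{proof}
The mean $\ip{f,G-P_TG}$ is bounded in $T$, so it is enough to prove both claims for the second moment. Suppose first that $g\in L^{p_4}(\mu)$. The Markov property and \eqref{eq:poisson} give
\[
  \frac1T\E\bigl[(\widehat\rho^{\rm GK}_{1,T})^2\bigr]
  =2\int_0^1\E\Bigl[f(X_0)^2g(X_{Tx})\bigl(G(X_{Tx})-G(X_T)\bigr)\Bigr]dx .
\]
H\"older's inequality yields the bound. Lemma~\ref{lem:avg}, with $u_0=gG$ and with $u_0=g$, yields the limit.

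In general, the estimator built on $g_\varepsilon$ converges in $L^1(\Prob)$ to the one built on $g$, so the bound persists by Fatou's lemma. Applying the bound to $g-g_\varepsilon$ shows that, after division by $\sqrt T$, this convergence holds in $L^2(\Prob)$ uniformly in $T$. The limit formula follows.
\end{proof}

\subsection{Half-Einstein estimator}
Let $\operatorname{TV}$ denote the total variation on $[0,1]$, and set
\[
  \norm w_{(1)}=\max\{\sup\abs w,\operatorname{TV}(w)\},\qquad
  \norm w_{(2)}=\max\{\norm w_{(1)},\operatorname{TV}(w')\}.
\]
Under Assumption~\ref{as:poisson}, we also define
\[
  N=\norm{F^*}_{p_1}\norm f_{p_2}\norm g_{p_3}\norm G_{p_4},\qquad
  B=\max\bigl\{\norm{F^*}_{p_1}\norm g_{p_3},\ \norm f_{p_2}\norm G_{p_4}\bigr\},
\]
so that $N\leq B^2$. We can now state the main result.

\begin{theorem}[Variance of the half-Einstein estimator]\label{thm:main}
Suppose that Assumptions~\ref{as:erg} and~\ref{as:poisson} hold. For every $T>0$,
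\begin{align}
  \Var\bigl(\HE\bigr)&\leq\frac{27}K\norm w_{(2)}^2\,N&&\text{if }w\in C^2[0,1],\label{eq:boundC2}\\
  \Var\bigl(\HE\bigr)&\leq\frac{36}K\norm w_{(1)}^2\,B^2&&\text{if $w$ has bounded variation.}\label{eq:boundBV}
\end{align}
If $w$ is absolutely continuous on $[0,1]$, then
\begin{equation}\label{eq:limit}
  \lim_{T\to\infty}\E\bigl[\HE\bigr]=w(0)\rho,\qquad
  \lim_{T\to\infty}\Var\bigl(\HE\bigr)=\frac{4\zeta_w}KD_fD_g .
\end{equation}
\end{theorem}

The exponents $(4,4,4,4)$ recover \cite[Proposition~2.6]{PSSV}. The exponents $(2,\infty,\infty,2)$ cover bounded observables whose Poisson solutions are only square integrable, and $(\infty,2,2,\infty)$ cover the opposite situation. The process may jump or be deterministic, and it need not be mixing. A similar trade-off between the integrability of an observable and that of its Poisson solution appears in the moment inequality of Dedecker and Doukhan \cite{DD} for ordinary partial sums, and in \cite{KKM}.

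\begin{proof}
For $K=1$, we write the estimator in rescaled time as
\[
  \est(w)=T\int_0^1\!\!\int_0^tw(t-s)f(X_{Ts})\,g(X_{Tt})\,ds\,dt ,
\]
and we set $H(v)=(1-v)w(v)$. We shall prove \eqref{eq:boundC2} and \eqref{eq:boundBV} for the second moment, which dominates the variance.

\paragraph{Convergence of the mean.}
Let $w$ be absolutely continuous. By \eqref{eq:poisson}, an integration by parts and Lemma~\ref{lem:avg},
\[
  \E[\est(w)]=\int_0^1H(x)\,T\ip{f,P_{Tx}g}\,dx
  =w(0)\rho+\int_0^1H'(x)\,\E[f(X_0)G(X_{Tx})]\,dx\longrightarrow w(0)\rho .
\]
Equation \eqref{eq:poisson} also gives $\ip{f,G-P_tG}=\ip{F^*,g-P_tg}$. Averaging over $t\in[0,T]$ and using Lemma~\ref{lem:avg} again, we obtain
\begin{equation}\label{eq:rho}
  \ip{F^*,g}=\ip{f,G}=\rho .
\end{equation}

Until the last paragraph of the proof, we assume in addition that
\begin{equation}\label{eq:extra}
  f\in L^{p_1}(\mu),\qquad g\in L^{p_4}(\mu),\qquad w\in C^2[0,1].
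\end{equation}
The exponents $p=\max(p_1,p_2)$ and $q=\max(p_3,p_4)$ satisfy $1/p+1/q\leq1/2$. This justifies the uses of Fubini's theorem below, and gives the crude bound
\begin{equation}\label{eq:crude}
  \norm{\est(w)}_{L^2(\Prob)}\leq T\norm f_p\norm g_q\int_0^1(1-v)\abs{w(v)}\,dv .
\end{equation}

\paragraph{Expansion of the second moment.}
On the simplex $\Delta=\{x,y,z\geq0,\ x+y+z\leq1\}$, define
\begin{equation}\label{eq:Phi}
\begin{aligned}
  \Phi[u_1,u_2,u_3,u_4](x,y,z)&=\E\bigl[u_1(X_0)\,u_2(X_{Tx})\,u_3(X_{T(x+y)})\,u_4(X_{T(x+y+z)})\bigr]\\
  &=\ip[\big]{u_2P_{Tx}^*u_1,\ P_{Ty}(u_3P_{Tz}u_4)} .
\end{aligned}
\end{equation}
We use this notation with $u_1\in\{F^*,f\}$, $(u_2,u_3)\in\{(f,g),(g,f)\}$ and $u_4\in\{g,G\}$, so that H\"older's inequality applies. These functions are continuous on $\Delta$. For bounded $u_j$, this follows from the continuity of $t\mapsto u_j(X_t)$ in $L^2(\Prob)$, and the general case follows by truncation. By \eqref{eq:poisson},
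\begin{equation}\label{eq:deriv}
  \partial_x\Phi[F^*,u_2,u_3,u_4]=-T\Phi[f,u_2,u_3,u_4],\qquad
  \partial_z\Phi[u_1,u_2,u_3,G]=-T\Phi[u_1,u_2,u_3,g].
\end{equation}

The square of $\est(w)$ is an integral over two intervals $[s,t]$ and $[s',t']$. By symmetry, we may restrict to $s<s'$ at the cost of a factor $2$. The intervals are then crossing ($s<s'<t<t'$), nested ($s<s'<t'<t$) or disjoint ($s<t<s'<t'$). Let $x,y,z$ be the gaps between consecutive times, and integrate over $s$. Stationarity and \eqref{eq:deriv} give
\begin{equation}\label{eq:expansion}
  \E[\est(w)^2]=2(I_1+I_2+I_3),\qquad I_i=\int_\Delta k_i\,\partial_x\partial_z\Psi_i,\qquad k_i=(1-x-y-z)h_i,
\end{equation}
where
\begin{align*}
  h_1&=w(x+y)\,w(y+z),&\Psi_1&=\Phi[F^*,f,g,G],\\
  h_2&=w(x+y+z)\,w(y),&\Psi_2&=\Phi[F^*,f,g,G],\\
  h_3&=w(x)\,w(z),&\Psi_3&=\Phi[F^*,g,f,G].
\end{align*}
H\"older's inequality gives $\abs{\Psi_i}\leq N$ for every $T$.

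We integrate by parts in $x$ and then in $z$. On the face $x+y+z=1$, we have $k_i=0$ and $\partial_xk_i=-h_i$. Therefore
\begin{equation}\label{eq:ibp}
\begin{aligned}
  I_i={}&\int_0^1(k_i\Psi_i)(0,y,0)\,dy
  +\int_0^1\!\!\int_0^{1-y}(\Psi_i\,\partial_zk_i)(0,y,z)\,dz\,dy\\
  &+\int_0^1\!\!\int_0^{1-y}(\Psi_i\,\partial_xk_i)(x,y,0)\,dx\,dy\\
  &+\int_0^1\!\!\int_0^{1-y}(h_i\Psi_i)(x,y,1-x-y)\,dx\,dy
  +\int_\Delta\Psi_i\,\partial_x\partial_zk_i .
\end{aligned}
\end{equation}

\paragraph{Bound for smooth weights.}
Suppose that $\norm w_{(1)}\leq1$, fix $y$, and put $m=1-y$. Then $\abs{h_i}\leq1$, and $h_i$ has variation at most $1$ in each of the variables $x$ and $z$. Before integration in $y$, the first four terms of \eqref{eq:ibp} are thus bounded by $mN$, $2mN$, $2mN$ and $mN$.

Consider the fifth term. For $i\in\{1,3\}$, the function $h_i$ has the form $\alpha(x)\beta(z)$, where both factors have supremum norm and variation at most $1$. Thus
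\[
  \partial_x\partial_zk_i=(m-x-z)\alpha'\beta'-\alpha'\beta-\alpha\beta',\qquad
  \iint\abs{\partial_x\partial_zk_i}\,dx\,dz\leq3m .
\]
For $i=2$, we have $\partial_x\partial_zk_2=w(y)H''(x+y+z)$, where $H''=(1-v)w''-2w'$. The same bound $3m$ holds if $\norm w_{(2)}\leq1$. The five bounds add up to $9mN$, so
\begin{equation}\label{eq:I}
  \abs{I_1},\abs{I_3}\leq\tfrac92N\quad\text{if }\norm w_{(1)}\leq1,\qquad
  \abs{I_2}\leq\tfrac92N\quad\text{if }\norm w_{(2)}\leq1 .
\end{equation}
By \eqref{eq:expansion} and homogeneity, this proves \eqref{eq:boundC2}.

\paragraph{Convergence of the variance.}
The last four terms of \eqref{eq:ibp} tend to $0$. In the second term, fix $y+z$ and integrate over $y$. Only the centered factor $u_3(X_{Ty})$ in \eqref{eq:Phi} then moves, so Lemma~\ref{lem:avg} applies. In the third, fourth and fifth terms, fix $x+y$ and $z$, and integrate over $x$. Now only the centered factor $u_2(X_{Tx})$ moves, and the lemma applies again. In each case, dominated convergence handles the remaining variables.

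In the first term, $\Psi_i(0,y,0)=\E[(F^*u_2)(X_0)\,(u_3G)(X_{Ty})]$. Lemma~\ref{lem:avg} with $u_0=u_3G$ gives
\[
  \lim_{T\to\infty}I_i=\ip{F^*,u_2}\ip{u_3,G}\int_0^1k_i(0,y,0)\,dy .
\]
Hence $I_1$ and $I_2$ tend to $\zeta_wD_fD_g$, while $I_3$ tends to $w(0)^2\rho^2/2$ by \eqref{eq:rho}. Subtracting the squared mean from \eqref{eq:expansion} gives \eqref{eq:limit}.

\paragraph{Bound with one derivative of the weight.}
Only the nested term $I_2$ required $w''$. To avoid it, we bound $I_2$ in terms of the estimator itself. Fix $T_0>0$, and let $S$ be the supremum of $\norm{\est(w)}_{L^2(\Prob)}$ over $T\leq T_0$ and $w\in C^2[0,1]$ with $\norm w_{(1)}\leq1$. It is finite by \eqref{eq:crude}.

By \eqref{eq:holder}, one of $1/p_1+1/p_3$ and $1/p_2+1/p_4$ is at most $1/2$. Suppose that it is the first. For $T$ and $w$ as in the definition of $S$, an integration by parts in $x$ alone gives
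\begin{align*}
  I_2={}&-\int_0^1\!\!\int_0^{1-y}(k_2\,\partial_z\Psi_2)(0,y,z)\,dz\,dy\\
  &+\int_\Delta w(y)H'(x+y+z)\,T\Phi[F^*,f,g,g](x,y,z)\,dx\,dy\,dz .
\end{align*}
The first term is the sum of the first two terms of \eqref{eq:ibp}, so it is bounded by $3N/2$. In the variables $s=x$, $t=x+y$ and $\tau=x+y+z$, the second term equals
\begin{equation}\label{eq:self}
  \int_0^1H'(\tau)\,\E\bigl[F^*(X_0)\,Q_\tau\,g(X_{T\tau})\bigr]d\tau,\qquad
  Q_\tau=T\int_0^\tau\!\!\int_0^tw(t-s)f(X_{Ts})g(X_{Tt})\,ds\,dt .
\end{equation}
Now $Q_\tau=\tau\widehat\rho_{\tau T}(w(\tau\,\cdot))$ and $\norm{w(\tau\,\cdot)}_{(1)}\leq1$, so $\norm{Q_\tau}_{L^2(\Prob)}\leq\tau S$. Also $\int_0^1\tau\abs{H'(\tau)}\,d\tau\leq\frac12+\frac14$. By H\"older's inequality, \eqref{eq:self} is bounded by $3BS/4$.

If instead $1/p_2+1/p_4\leq1/2$, we integrate by parts in $z$ alone. The boundary term is then the sum of the first and third terms of \eqref{eq:ibp}, and the expectation in \eqref{eq:self} becomes $\E[f(X_0)Q_\tau G(X_{T\tau})]$. The same bounds hold. In both cases, \eqref{eq:expansion} and \eqref{eq:I} yield
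\[
  S^2\leq2\bigl(\tfrac92+\tfrac92+\tfrac32\bigr)N+\tfrac32BS\leq21B^2+\tfrac32BS .
\]
This forces $S\leq6B$, which proves \eqref{eq:boundBV}.

\paragraph{Removal of the additional hypotheses \eqref{eq:extra}.}
First keep $w\in C^2[0,1]$, and let $f_\varepsilon,g_\varepsilon$ be given by Lemma~\ref{lem:reg}. The corresponding estimator $\est^{\,\varepsilon}(w)$ tends to $\est(w)$ in $L^1(\Prob)$, because $1/p_2+1/p_3\leq1$. By Fatou's lemma, both second moment bounds hold under Assumption~\ref{as:poisson} alone. Applying the first bound to the pairs $(f-f_\varepsilon,g)$ and $(f_\varepsilon,g-g_\varepsilon)$ gives
\[
  \sup_{T>0}\E\bigl[\abs{\est(w)-\est^{\,\varepsilon}(w)}^2\bigr]\leq C\bigl(\norm{f-f_\varepsilon}_{p_2}+\norm{g-g_\varepsilon}_{p_3}\bigr)\longrightarrow0 .
\]
Since $D_{f_\varepsilon}\to D_f$ and $D_{g_\varepsilon}\to D_g$, the limit \eqref{eq:limit} also holds for $f,g$.

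Next, a weight $w$ of bounded variation is the almost everywhere limit of smooth weights $w_n$ with $\norm{w_n}_{(1)}\leq\norm w_{(1)}$. Then $\est(w_n)\to\est(w)$ in $L^1(\Prob)$, and Fatou's lemma gives \eqref{eq:boundBV}. If $w$ is absolutely continuous, we can choose smooth $w_n$ with $\norm{w-w_n}_{(1)}\to0$. By \eqref{eq:boundBV}, the variance of $\est(w-w_n)$ then tends to $0$ uniformly in $T$. As $\zeta_{w_n}\to\zeta_w$, this proves \eqref{eq:limit}.
\end{proof}

\section{Extension to general weights}\label{sec:weights}
We call a measurable function $w\colon[0,1)\to\R$ \emph{admissible} if $\int_0^1(1-v)\abs{w(v)}\,dv<\infty$. This says that the kernel
\[
  A_w(s,t)=w(t-s)\,\mathbf 1_{\{0<s<t<1\}}
\]
lies in $L^1(\R^2)$, and it makes \eqref{eq:HE} absolutely convergent. Since $\norm{A_w}_{L^2}^2=\zeta_w$, every weight with $\zeta_w<\infty$ is admissible. For irregular weights, ergodicity is not enough (Proposition~\ref{prop:jump}). We therefore add a decay condition, which concerns only the two observables.

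\subsection{Integrable decay}

\begin{assumption}[Integrable decay of the observables]\label{as:decay}
There are exponents $p_1\leq p_2$ and $p_4\leq p_3$ in $[1,\infty]$ with $\sum_j1/p_j\leq1$ such that $f\in L_0^{p_2}(\mu)$, $g\in L_0^{p_3}(\mu)$, and
\[
  \Theta(t)=\norm{P_t^*f}_{p_1}+\norm{P_tg}_{p_4}
\]
is integrable on $[0,\infty)$.
\end{assumption}

This implies Assumption~\ref{as:poisson}, with $F^*=\int_0^\infty P_t^*f\,dt$ and $G=\int_0^\infty P_tg\,dt$. By \eqref{eq:interp}, it holds for all $f,g\in L^4_0(\mu)$ under \eqref{eq:ED}.

\begin{theorem}[General weights]\label{thm:weights}
Suppose that Assumptions~\ref{as:erg} and~\ref{as:decay} hold, and let $w$ be admissible and continuous at $0$. If $\zeta_w<\infty$, then \eqref{eq:AV} holds. If $\zeta_w=\infty$ and $D_fD_g>0$, then $\Var(\HE)\to\infty$ as $T\to\infty$.
\end{theorem}

Thus \eqref{eq:AV} holds whenever its right-hand side is not of the form $\infty\cdot0$. The second statement answers the question of \cite[Appendix~A]{PSSV}, and requires neither the sign condition nor the growth condition of \cite[Corollary~A.4]{PSSV}. The continuity estimate and the density argument below follow \cite[Lemma~A.1 and Corollary~A.3]{PSSV}. For $\zeta_w=\infty$ we use a different idea, which is to test the estimator against estimators with smooth weights.

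\begin{proof}
By \eqref{eq:crude}, which is valid for admissible weights, $\est(w)$ lies in $L^2(\Prob)$. Set
\[
  m_T(w)=\int_0^1(1-v)\abs{w(v)}\,T\Theta(Tv)\,dv .
\]

\paragraph{Continuity estimate.}
We claim that for admissible $w,\eta$ and $(r,r')\in\{(2,2),(1,\infty)\}$,
\begin{equation}\label{eq:cont}
  \abs[\big]{\cov\bigl(\est(w),\est(\eta)\bigr)}\leq C\bigl(\norm{A_w}_{L^r}\norm{A_\eta}_{L^{r'}}+m_T(w)\,m_T(\eta)\bigr),
\end{equation}
with $C$ independent of $T$, $w$ and $\eta$. By \eqref{eq:Phi}, both $\Phi[f,f,g,g]$ and $\Phi[f,g,f,g]$ are bounded in absolute value by $M\Theta(Tx)\Theta(Tz)$, where $M=\norm f_{p_2}\norm g_{p_3}$. Expand $\E[\est(w)\est(\eta)]$ over pairs of intervals $[s,t]$ and $[s',t']$. If these overlap, then $x=\abs{s-s'}$ and $z=\abs{t-t'}$. By Young's convolution inequality, overlapping pairs contribute at most
\[
  M\int_{\R^4}\abs{A_w(s,t)A_\eta(s',t')}\,T^2\Theta(T\abs{s-s'})\,\Theta(T\abs{t-t'})
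  \leq4M\norm\Theta_{L^1}^2\norm{A_w}_{L^r}\norm{A_\eta}_{L^{r'}} .
\]
For disjoint intervals, $x$ and $z$ are the two lengths. Since $2\int_0^\infty(1-x-y-z)_+\,dy\leq(1-x)(1-z)$, such pairs contribute at most $Mm_T(w)m_T(\eta)$. Finally, $\abs{\E[\est(w)]}\leq\norm f_{p_2}m_T(w)$. This proves \eqref{eq:cont}.

The function $\Theta$ is nonincreasing and integrable, so $t\Theta(t)\to0$. For $0<\delta<1$,
\[
  m_T(w)\leq\norm\Theta_{L^1}\sup_{[0,\delta]}\abs w+T\Theta(\delta T)\norm{A_w}_{L^1}.
\]
Hence $m_T(w)\to0$ for every admissible weight that tends to $0$ at the origin.

\paragraph{The case $\zeta_w<\infty$.}
Choose $w_n\in w(0)+C_{\rm c}^\infty(0,1)$ with $\zeta_{w-w_n}\to0$. By \eqref{eq:cont},
\[
  \limsup_{T\to\infty}\Var\bigl(\est(w-w_n)\bigr)\leq C\zeta_{w-w_n}.
\]
Theorem~\ref{thm:main} applies to each $w_n$, and the triangle inequality for standard deviations gives \eqref{eq:AV}.

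\paragraph{The case $\zeta_w=\infty$.}
Fix a nonzero $\eta\in C_{\rm c}^\infty(0,1)$, and choose $w_n\in w(0)+C_{\rm c}^\infty(0,1)$ with $\norm{A_{w-w_n}}_{L^1}\to0$. For each $n$,
\begin{equation}\label{eq:mm}
  \lim_{T\to\infty}m_T(w-w_n)\,m_T(\eta)=0 .
\end{equation}
Apply the polarized form of \eqref{eq:limit} to $(w_n,\eta)$, and apply \eqref{eq:cont} with $r=1$ to $(w-w_n,\eta)$. Letting $T\to\infty$ and then $n\to\infty$, we obtain
\[
  \lim_{T\to\infty}\cov\bigl(\est(w),\est(\eta)\bigr)=4D_fD_g\int_0^1(1-v)w(v)\eta(v)\,dv .
\]
Since $\Var(\est(\eta))\to4\zeta_\eta D_fD_g>0$, the Cauchy--Schwarz inequality gives
\[
  \liminf_{T\to\infty}\Var\bigl(\est(w)\bigr)\geq\frac{4D_fD_g}{\zeta_\eta}\Bigl(\int_0^1(1-v)w(v)\eta(v)\,dv\Bigr)^2 .
\]
If the right-hand side were bounded over $\eta$, the Riesz representation theorem would place $w$ in $L^2((1-v)\,dv)$. This contradicts $\zeta_w=\infty$.
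\end{proof}

\subsection{Exponential decay}
Under \eqref{eq:ED}, the convergence can be quantified. For $\zeta_w<\infty$, define
\[
  \omega_w(h)=\sup_{\abs a+\abs c\leq h}\norm{A_w-A_w(\cdot+a,\cdot+c)}_{L^2(\R^2)}^2 .
\]
This tends to $0$ as $h\to0$, by continuity of translations in $L^2(\R^2)$.

\begin{theorem}[Error in the variance formula]\label{thm:rate}
Suppose that \eqref{eq:ED} holds. Let $f\in L^p_0(\mu)$ and $g\in L^q_0(\mu)$, where $2<p,q<\infty$ and $1/p+1/q=1/2$. Then the conclusions of Theorem~\ref{thm:weights} hold for every admissible weight. Moreover, there are $C,\kappa>0$, depending only on $L,\lambda,p$, such that for $\zeta_w<\infty$ and $T>0$,
\begin{equation}\label{eq:rate}
  \abs[\Big]{K\Var\bigl(\HE\bigr)-4\zeta_wD_fD_g}\leq C\norm f_p^2\norm g_q^2
  \Bigl(\omega_w(1/T)+\int_0^1(1-v)w(v)^2\e^{-\kappa Tv}\,dv\Bigr).
\end{equation}
If $w$ has bounded variation, the last factor is at most $(6+1/\kappa)\norm w_{(1)}^2/T$.
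\end{theorem}

The order $1/T$ cannot be improved. Take $dX_t=-X_t\,dt+\sqrt2\,dW_t$, $f(x)=g(x)=x$ and $w=1$. Then $\est$ is the square of a centered Gaussian variable, and
\[
  \Var(\est)=2\Bigl(1-\frac{1-\e^{-T}}T\Bigr)^2=2-\frac4T+\mathrm O(T^{-2}).
\]
The proof of \eqref{eq:rate} is a quantitative form of the classical cumulant computation \cite{Parzen,Neave}.

\begin{proof}
Normalize $\norm f_p=\norm g_q=1$. By \eqref{eq:interp}, we can choose $\kappa>0$ such that $P_t\Pi$ and $P_t^*\Pi$ have norm at most $C\e^{-3\kappa t}$ on $L^r(\mu)$ for $r\in\{2,p,q,q/2\}$. Put $c_f(t)=\ip{f,P_{\abs t}f}$, and define $c_g$ in the same way. For $s<t$ and $s'<t'$, we claim that
\begin{equation}\label{eq:cum}
  \cov\bigl(f(X_s)g(X_t),f(X_{s'})g(X_{t'})\bigr)=c_f(s-s')\,c_g(t-t')+\mathcal R,\qquad\abs{\mathcal R}\leq C\e^{-3\kappa d},
\end{equation}
where $d$ is the diameter of $\{s,t,s',t'\}$. Let $a,b,c$ be the consecutive gaps, so that $d=a+b+c$. By \eqref{eq:Phi},
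\[
  \mathcal R=\begin{cases}
  \ip{fP_a^*f,P_b\Pi(gP_cg)}-\ip{f,P_{t-s}g}\ip{f,P_{t'-s'}g}&\text{for overlapping intervals,}\\[2pt]
  \ip{gP_a^*f,P_b\Pi(fP_cg)}-c_f(a+b)\,c_g(b+c)&\text{for disjoint intervals.}
  \end{cases}
\]
In the first case, use the duality of $L^{p/2}$ and $L^{q/2}$, together with $(t-s)+(t'-s')\geq d$. In the second case, use the Cauchy--Schwarz inequality. This gives \eqref{eq:cum}.

Insert \eqref{eq:cum} in the variance. The main term contributes
\[
  \int_{\R^2}c_f(a)\,c_g(c)\Bigl(\zeta_w-\tfrac12\norm{A_w-A_w(\cdot+a/T,\cdot+c/T)}_{L^2}^2\Bigr)da\,dc .
\]
We have $\int_\R c_f=2D_f$ and $\int_\R c_g=2D_g$. By the triangle inequality, the squared norm is at most $(1+\abs a+\abs c)^2\omega_w(1/T)$. This contribution therefore differs from $4\zeta_wD_fD_g$ by at most $C\omega_w(1/T)$.

For the remainder, we use rescaled times, with lags $v=t-s$ and $v'=t'-s'$. Then $3d\geq T(v+v'+\abs{s-s'})$. The integral of $\e^{-\kappa T\abs{s-s'}}$ over $[0,1-v]\times[0,1-v']$ is at most $2\sqrt{(1-v)(1-v')}/(\kappa T)$. The remainder thus contributes at most
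\[
  CT\Bigl(\int_0^1\sqrt{1-v}\,\abs{w(v)}\e^{-\kappa Tv}\,dv\Bigr)^2\leq\frac C\kappa\int_0^1(1-v)w(v)^2\e^{-\kappa Tv}\,dv .
\]
This proves \eqref{eq:rate}, whose right-hand side tends to $0$ whenever $\zeta_w<\infty$.

If $w$ has bounded variation, each horizontal or vertical section of $A_w$ has variation at most $3\norm w_{(1)}$. A translation by $(a,c)$ then changes $A_w$ by at most $3\norm w_{(1)}(\abs a+\abs c)$ in $L^1$, and by at most $2\norm w_{(1)}$ in $L^\infty$. Hence $\omega_w(h)\leq6\norm w_{(1)}^2h$.

Finally, for $\zeta_w=\infty$, continuity at $0$ was used only to obtain \eqref{eq:mm}. Here $\Theta$ decays exponentially for the exponents $(p,p,q,q)$. So $m_T(\eta)$ is exponentially small, while $m_T(w-w_n)=\mathrm O(T)$. Thus \eqref{eq:mm} holds for every admissible $w$.
\end{proof}

\section{Control variates for fluctuation formulas}\label{sec:cv}
We now apply Theorem~\ref{thm:main} to the control variates introduced in \cite[Section~3]{PSSV}. Suppose that Assumptions~\ref{as:erg} and~\ref{as:poisson} hold. Let $\psi_f^*\in L_0^{p_1}(\mu)$ and $\psi_g\in L_0^{p_4}(\mu)$ be approximations of $F^*$ and $G$ in the $L^1$ domains of $\cL^*$ and $\cL$, with $\cL^*\psi_f^*\in L^{p_2}(\mu)$ and $\cL\psi_g\in L^{p_3}(\mu)$. Their errors and residuals are
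\[
  e_f=F^*-\psi_f^*,\qquad r_f=f+\cL^*\psi_f^*,\qquad r_g=g+\cL\psi_g,\qquad e_g=G-\psi_g .
\]
Identity \eqref{eq:rho}, applied to the pairs $(f,g)$ and $(r_f,g)$, gives
\[
  \rho=\ip{\psi_f^*,g}+\ip{r_f,\psi_g}+\ip{r_f,e_g}.
\]
The first two terms are equilibrium averages of known functions. The last is estimated by \eqref{eq:HE} with $(r_f,r_g)$ in place of $(f,g)$, and we call this estimator $\widehat\rho^{\rm corr}_{K,T}$.

\begin{corollary}[Variance of the correction term]
In this setting, for $w\in C^2[0,1]$,
\begin{align*}
  \sup_{T>0}\Var\bigl(\widehat\rho^{\rm corr}_{K,T}\bigr)&\leq\frac{27}K\norm w_{(2)}^2\norm{e_f}_{p_1}\norm{r_f}_{p_2}\norm{r_g}_{p_3}\norm{e_g}_{p_4},\\
  \lim_{T\to\infty}\Var\bigl(\widehat\rho^{\rm corr}_{K,T}\bigr)&=\frac{4\zeta_w}K\ip{r_f,e_f}\ip{r_g,e_g}.
\end{align*}
\end{corollary}

The forward and adjoint control variates correspond to $\psi_f^*=0$ and to $\psi_g=0$. The first bound quantifies the effect of the control variates at any finite integration time, with a constant that depends neither on the dimension nor on a relaxation rate. The conditions on $\cL^{-1}\cL^*\psi_f^*$ and its gradient in \cite[Corollaries~3.4 and~3.6]{PSSV} are no longer needed.

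\begin{proof}
The quadruple $(e_f,r_f,r_g,e_g)$ satisfies Assumption~\ref{as:poisson}, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Applications and counterexamples}\label{sec:app}
We first apply Theorem~\ref{thm:main} to dynamics for which \eqref{eq:ED} fails. We then examine the optimality of its hypotheses on the exponents and on the weight.

\subsection{Application to slowly mixing dynamics}

\begin{corollary}[Bounded observables]
Suppose that Assumption~\ref{as:erg} holds, and let $f,g\in L_0^\infty(\mu)$. Then \eqref{eq:AV} holds for all absolutely continuous weights in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\int_0^\infty t\,(\norm{P_t^*f}_1+\norm{P_tg}_1)\,dt<\infty$;
\item the process is reversible and $\int_0^\infty t\,(\ip{f,P_tf}+\ip{g,P_tg})\,dt<\infty$.
\end{enumerate}
\end{corollary}

In case (ii), a condition on the two autocorrelation functions thus suffices, although the variance involves correlations of order four.

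\begin{proof}
For $a<b$, the quantity $\norm{\int_a^bP_tg\,dt}_2^2$ is at most $2\norm g_\infty\int_a^\infty t\norm{P_tg}_1\,dt$. In the reversible case $\ip{g,P_tg}\geq0$, and it is at most $\int_{2a}^\infty t\ip{g,P_tg}\,dt$. In either case, $\int_0^bP_tg\,dt$ converges in $L^2(\mu)$ to a solution $G$ of \eqref{eq:poisson}. The same argument gives $F^*$. Now apply Theorem~\ref{thm:main} with exponents $(2,\infty,\infty,2)$.
\end{proof}

As a concrete example, consider the overdamped Langevin dynamics
\begin{equation}\label{eq:student}
  dX_t=-V'(X_t)\,dt+\sqrt2\,dW_t,\qquad V(x)=\frac\beta2\log(1+x^2),\qquad\beta>3 .
\end{equation}
It is reversible and ergodic for $\mu(dx)\propto(1+x^2)^{-\beta/2}dx$. This measure has no exponential moment and hence satisfies no Poincar\'e inequality, so \eqref{eq:ED} fails for every $\beta$. Theorem~\ref{thm:main} gives the exact range in which the variance formula remains true.

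\begin{proposition}[Heavy-tailed Langevin dynamics]\label{prop:student}
For \eqref{eq:student} and bounded, continuous, centered $f,g$, the Poisson equations have solutions in $L^1_0(\mu)$, so that $\rho$, $D_f$ and $D_g$ are finite. If $\beta>5$, then \eqref{eq:AV} holds for all such $f,g$ and all absolutely continuous $w$. If $3<\beta\leq5$, it fails for $f=g=\tanh$ and $w=1$.
\end{proposition}

\begin{proof}
The equation $-\cL G=g$ has a $C^2$ solution with
\[
  G'(x)=\e^{V(x)}\int_x^\infty g\,\e^{-V}=-\e^{V(x)}\int_{-\infty}^xg\,\e^{-V}.
\]
Thus $G'=\mathrm O(1+\abs x)$ and $G=\mathrm O(1+x^2)$. It follows that $G\in L^1(\mu)$, so $G$ can be centered, and that $G\in L^2(\mu)$ when $\beta>5$. The drift is bounded, so It\^o's formula from each starting point gives \eqref{eq:poisson}. The same applies to $F^*$. For $\beta>5$, we conclude by Theorem~\ref{thm:main}.

Now let $3<\beta\leq5$, $f=g=\tanh$ and $w=1$. Then $\est=S_T^2/(2T)$, where $S_T=\int_0^Tf(X_t)\,dt$. The function $t\mapsto\int_0^t\ip{f,P_sf}\,ds=\ip{f,G-P_tG}$ is nondecreasing, and its Ces\`aro limit is $D_f$ by Lemma~\ref{lem:avg}. Hence $\int_0^\infty\ip{f,P_sf}\,ds=D_f$ and $\E[\est]\to D_f$.

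For a stationary ergodic reversible process and $f\in L^2_0(\mu)$, finiteness of this integral implies that $S_T/\sqrt T$ converges in law to $\mathcal N(0,2D_f)$; this is the theorem of Kipnis and Varadhan \cite{KV}. So $\est$ converges in law to $D_fZ^2$, with $Z$ standard normal. If \eqref{eq:AV} held, we would have $\E[\est^{\,2}]\to3D_f^2=\E[(D_fZ^2)^2]$. The variables $\est^{\,2}$, for integer $T\geq1$, would then be uniformly integrable.

To see that they are not, consider the event
\[
  X_0\geq(\beta+3)\sqrt T,\qquad\sqrt2\sup_{t\leq T}\abs{W_t}\leq\sqrt T .
\]
Its probability is at least $cT^{-(\beta-1)/2}\geq cT^{-2}$. Since $V'\leq\beta/\sqrt T$ on $[\sqrt T,\infty)$, on this event $X_t$ stays above $\sqrt T$ up to time $T$, so $\est\geq c_0T$ with $c_0=\tanh(1)^2/2$. Hence $\E[\est^{\,2}\mathbf 1_{\{\est\geq c_0T\}}]\geq cc_0^2$ for all $T\geq1$.
\end{proof}

\subsection{Optimality of the exponents}

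\begin{theorem}[Necessity of the H\"older condition]\label{thm:sharp}
Let $p_1,\dots,p_4\in[1,\infty]$ satisfy $\sum_j1/p_j>1$. There exist $\gamma>1$, a reversible ergodic elliptic diffusion with smooth coefficients on $\R\times(\R/2\pi\Z)^2$, and smooth centered functions
\[
  (F^*,f,g,G)\in L^{p_1}(\mu)\times L^{p_2}(\mu)\times L^{p_3}(\mu)\times L^{p_4}(\mu)
\]
satisfying \eqref{eq:poisson}, with the following property. For every continuous $w\geq0$ on $[0,1]$ with $w(0)=1$, there is $c>0$ such that
\[
  \Var\bigl(\HE\bigr)\geq\frac cK\,T^{\gamma-1}\qquad\text{for all large }T.
\]
Here the variance is $+\infty$ if the estimator is not square integrable.
\end{theorem}

If all $p_j\geq2$, or if $p_2=p_3=\infty$, the right-hand side of \eqref{eq:AV} is automatically finite in this example. The construction uses a slow variable that sets the amplitudes and the relaxation times of two independent angles.

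\begin{proof}
Choose $\gamma_j\in[0,1/p_j)$ when $p_j<\infty$, and $\gamma_j=0$ when $p_j=\infty$, in such a way that $\gamma=\sum_j\gamma_j>1$.

\paragraph{Construction.}
Let $R(y)=\cosh y$, $\nu_1=R^{\gamma_2-\gamma_1}$ and $\nu_2=R^{\gamma_3-\gamma_4}$. Consider the process $(Y,\xi_1,\xi_2)$ with generator
\[
  \cL=\cL_Y+\nu_1(y)\partial_{\xi_1}^2+\nu_2(y)\partial_{\xi_2}^2,\qquad
  \cL_Y=\frac R8\,\partial_y\bigl(R^{-3}\partial_y\bigr)=\frac1{8R^2}\bigl(\partial_y^2-3\tanh(y)\,\partial_y\bigr).
\]
The equation for $Y$ has bounded Lipschitz coefficients. Given $Y$, the angles are independent time-changed Brownian motions. The process is therefore nonexplosive. It is reversible for the product $\mu$ of $dy/(\pi R(y))$ and the uniform law of the angles, and it is ergodic because it is elliptic on a connected manifold. Note that $R^{\gamma_j}\in L^{p_j}(\mu)$.

Set $F^*=R^{\gamma_1}\cos\xi_1$ and $G=R^{\gamma_4}\cos\xi_2$. Then $f=-\cL F^*=a(y)\cos\xi_1$ and $g=-\cL G=b(y)\cos\xi_2$, where
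\[
  a=R^{\gamma_2}-\cL_YR^{\gamma_1},\qquad b=R^{\gamma_3}-\cL_YR^{\gamma_4}.
\]
For $0\leq\alpha\leq1$, the first two derivatives of $R^\alpha$ are bounded in absolute value by $R^\alpha$, so $\abs{\cL_YR^\alpha}\leq1/2$. Hence $a/R^{\gamma_2}$ and $b/R^{\gamma_3}$ take values in $[1/2,3/2]$, and the four functions have the required integrability. From any fixed starting point, $\sup_{s\leq t}\abs{Y_s}$ has all exponential moments. The stochastic integrals in It\^o's formula for $F^*$ and $G$ are thus martingales, which gives \eqref{eq:poisson}.

\paragraph{Lower bound.}
Conditionally on the path $Y$, the processes $f(X_\cdot)$ and $g(X_\cdot)$ are independent and centered. For $s\leq s'$,
\[
  \E[f(X_s)f(X_{s'})\mid Y]=\frac12\,a(Y_s)\,a(Y_{s'})\exp\Bigl(-\int_s^{s'}\nu_1(Y_u)\,du\Bigr)\geq0,
\]
and the same formula holds for $g$ with $b$ and $\nu_2$. So $\E[\est\mid Y]=0$, and $\E[\est^{\,2}\mid Y]$ is $T^{-2}$ times the integral of a nonnegative function of $(s,t,s',t')$.

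Let $y_T>0$ solve $R(y_T)=T$, and let $E_T$ be the event that $\abs{Y_t-y_T}\leq2$ for all $t\leq T$. On the interval $[y_T-2,y_T+2]$, we have $\e^{-2}T\leq R\leq\e^2T$. In particular, $\Prob(\abs{Y_0-y_T}\leq1)\geq c/T$. Start from such a point and stop $Y$ at time $T$ or at its exit from the interval. The drift then contributes $\mathrm O(1/T)$, and the martingale part has variance $\mathrm O(1/T)$. Doob's inequality gives $\Prob(E_T)\geq c/T$ for large $T$.

Choose $0<\delta\leq1/5$ such that $w\geq1/2$ on $[0,5\delta]$, and restrict the integral to
\[
  0\leq s\leq\delta T,\qquad3\delta T\leq t\leq4\delta T,\qquad0\leq s'-s\leq T^{\gamma_1-\gamma_2},\qquad0\leq t'-t\leq T^{\gamma_4-\gamma_3}.
\]
The last two upper bounds are below $\delta T$ for large $T$, so both lags lie in $[\delta T,5\delta T]$. On $E_T$, both exponential factors are bounded below, and the integrand is at least $cT^{2\gamma_2+2\gamma_3}$. Thus, on $E_T$,
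\[
  \E[\est^{\,2}\mid Y]\geq c\,T^{\gamma_1-\gamma_2}\,T^{\gamma_4-\gamma_3}\,T^{2\gamma_2+2\gamma_3}=cT^\gamma .
\]
Multiplying by $\Prob(E_T)$ completes the proof.
\end{proof}

\subsection{Weights with a jump}
The bound \eqref{eq:boundBV} holds for all weights of bounded variation. The limit \eqref{eq:limit} does not.

\begin{proposition}[Failure for the rectangular weight]\label{prop:jump}
There is a process satisfying Assumptions~\ref{as:erg} and~\ref{as:poisson}, with $F^*,f,g,G$ bounded and $D_f=D_g=0$, for which the weight $w=\mathbf 1_{[0,1/2]}$ gives $\limsup_{T\to\infty}\Var(\est(w))\geq1/32$.
\end{proposition}

\begin{proof}
Take an irrational $\alpha$ such that $n\operatorname{dist}(n\alpha,\Z)\to0$ along a sequence of integers $n\to\infty$. The skew shift $(x,y)\mapsto(x+\alpha,y+x)$ is ergodic for the Lebesgue measure on $(\R/\Z)^2$; see \cite{Furstenberg}. The second coordinate of its $j$th iterate is $y_j=y+jx+j(j-1)\alpha/2$.

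Let $X$ be its suspension flow on $(\R/\Z)^2\times[0,1)$. The third coordinate $r$ grows at unit speed, and when it reaches $1$ it is reset to $0$ and the skew shift is applied. With a uniform initial condition, $X$ is a stationary ergodic Markov process. Choose $\chi\in C_{\rm c}^\infty(0,1)$ with $\int_0^1(\chi')^2=1$, and set
\[
  F^*=\chi(r)\cos2\pi y,\qquad f=G=\chi'(r)\cos2\pi y,\qquad g=-\chi''(r)\cos2\pi y .
\]
On these functions $\cL=\partial_r=-\cL^*$. So \eqref{eq:poisson} holds, and $D_f=D_g=0$.

For $T=2n$, integrating $g$ along the flow gives
\[
  \est(w)=\frac1T\int_0^Tf(X_s)^2\,ds-\frac1T\int_0^nf(X_s)f(X_{s+n})\,ds-\frac{f(X_T)}T\int_n^Tf(X_s)\,ds .
\]
The first term tends to $1/2$ in $L^2(\Prob)$. The last is $\mathrm O(1/T)$, because $f$ is the derivative of $F^*$ along the flow. Up to $\mathrm O(1/T)$, the middle term equals
\[
  -\frac1{4n}\sum_{j=0}^{n-1}\bigl[\cos2\pi(y_{j+n}-y_j)+\cos2\pi(y_{j+n}+y_j)\bigr].
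\]
As functions of $(x,y)$, the second cosines have the frequencies $\pm(2j+n,2)$. They are therefore orthogonal, and contribute $\mathrm O(n^{-1/2})$ in $L^2(\Prob)$. For the first cosines, $y_{j+n}-y_j=y_n-y_0+jn\alpha$. Along the chosen sequence, $jn\alpha\to0$ modulo $1$, uniformly in $j<n$. Hence
\[
  \widehat\rho_{2n}(w)=\tfrac12-\tfrac14\cos2\pi(y_n-y_0)+\mathrm o(1)\quad\text{in }L^2(\Prob).
\]
Since $y_n-y_0$ is uniform modulo $1$, the variance tends to $1/32$ along this sequence.
\end{proof}

\section{Extensions and perspectives}
Theorems~\ref{thm:main} and~\ref{thm:sharp} determine exactly which Lebesgue exponents for $(F^*,f,g,G)$ guarantee \eqref{eq:AV} for all ergodic Markov processes. They do not characterize the observables for which the formula holds for one given process. Two other questions are not addressed here. The first is the degenerate case $D_fD_g=0$, $\zeta_w=\infty$, in which \eqref{eq:AV} makes no prediction. The second is the effect of nonstationary initial conditions and of time discretization when no rate of convergence to equilibrium is available.

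\end{document}
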